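# On the Age of Information in Multi-Source Queueing Networks: Exact Expressions and the Limits of Closed Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson source sends status updates through a line of exponential first-come first-served (FCFS) servers with infinite buffers. It shares them with independent Poisson flows, each of which occupies a segment of the line. The mean delay is a rational function of the rates, and we ask what the corresponding formula is for the average age of information (AoI). For two shared servers, we give the exact average AoI under any mix of joining, leaving and through traffic, as a geometrically convergent series. For any number of servers and disjoint segments, we give it by contour integrals. We then classify all traffic patterns. As a function of the rates, the average AoI is rational exactly when there is no cross traffic, algebraic exactly when at most one server is shared, and holonomic exactly when the segments are disjoint. In all other cases it is differentially transcendental, so no finite expression in elementary, Bessel or elliptic functions represents it.

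## I. Introduction

A monitor that relies on a remote sensor is only as current as the last update it received. The AoI measures this staleness as the time since that update was generated [1]. In practice an update crosses several links, and at each link it competes with other traffic.

For delay, the basic model of this situation was solved long ago. A network of exponential FCFS servers has a product-form equilibrium, and the mean delay is a sum of single-server terms [11]. For the AoI, even one shared server is delicate. Moltafet, Leinonen and Codreanu [3] showed that the interarrival and waiting times of a source are dependent in a way that earlier work had missed, and that accounting for this requires the transient behavior of the queue.

Their observation raises two questions for networks. Can this dependence be computed exactly along a route? For which traffic patterns does a closed form exist at all?

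### A. Related Works

The multi-source FCFS M/M/1 queue was introduced in [2], and the formula given there was corrected in [3] and [4]. The M/G/1 case, for which [3] gives three approximations, was solved by Inoue and Takine [5]. Inoue and Mandjes [6] allow the monitored source to be a renewal process. All of these works concern one server.

The average AoI of two servers without cross traffic was found in [7], and longer lines without cross traffic are bounded in [8]. Chiariotti et al. [9] study a line with joining and leaving traffic. They leave the exact dependence term open and derive bounds and an approximation. The network formula of [10] builds on the uncorrected expression of [2]. It is rational in the rates, so by Theorem 3 below it cannot be exact in the presence of cross traffic. We know of no published exact expression for servers shared by overlapping flows, and of no earlier proof that a closed form for the AoI fails to exist.

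Our tools come from several areas:

- The elliptic parametrization of quarter-plane walks is that of [12], [13]. Budd [14] used a related Fourier expansion for walks between two axes, and Rogers and Shepp [15] solved a related Brownian problem. The limit in Lemma 4(d) is of the kind studied in [16].
- The transcendence argument follows the difference-algebra criterion of [17], which was applied to walks in [18]. We prove the version that we need.
- Section V uses a last-passage formula from [19] and the shift argument of [20].

### B. Contributions

We solve the two-server route with both servers shared (Theorem 1), and routes of any length with disjoint cross flows (Theorem 2). Our main result, Theorem 3, determines the nature of the average AoI for every traffic pattern on a route of any length. It shows that the single shared server of [3], [4] is the only setting with cross traffic in which the average AoI is algebraic. It also shows that three sources and two servers are enough to rule out a closed form.

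### C. Organization

Section II states the model and the results. Section III contains the steps common to all routes. Sections IV, V and VI prove Theorems 1, 2 and 3, respectively. Section VII gives consistency checks, and Section VIII concludes.

## II. System Model and Summary of Results

The monitored source generates packets as a Poisson process of rate $\lambda$ and sends them through FCFS servers $1,\dots,n$ with infinite buffers. Service times at server $j$ are exponential with rate $\mu_j$ for all packets.

A *segment* is a set of consecutive servers, and a *traffic pattern* $\mathcal I$ is a set of segments. For each $I\in\mathcal I$, a Poisson cross flow of rate $\lambda_I>0$ enters at the first server of $I$ and leaves after the last. All arrival processes and service times are independent. Put

$$\nu_j=\sum_{I\ni j}\lambda_I,\qquad \rho_j=\frac{\lambda+\nu_j}{\mu_j},\qquad \delta_j=\mu_j-\lambda-\nu_j .$$

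We assume that all $\delta_j>0$ and that the system is stationary.

### A. Average AoI

**Definition 1** (AoI). The AoI at time $t$ is $t$ minus the generation time of the latest monitored packet that has left server $n$. Its time average is denoted by $\Delta$.

Consider two consecutive monitored packets, numbered 0 and 1, with end-to-end system times $T_0$ and $T_1$. Let $X$ be the gap between their generation times, and let $Y=X+T_1-T_0$ be the gap between their deliveries. The usual area decomposition [1], [3] gives

$$\Delta=\lambda\left(\tfrac12\mathbb E[X^2]+\mathbb E[XT_1]\right)=\frac1\lambda+\lambda\,\mathbb E[XT_1].\tag{1}$$

**Definition 2** (Classes of functions). An analytic function is *holonomic* if its partial derivatives of all orders span a finite-dimensional space over the rational functions. It is *differentially algebraic* if they generate a field of finite transcendence degree over $\mathbb C$. Otherwise it is *differentially transcendental*.

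We have the inclusions rational $\subset$ algebraic $\subset$ holonomic $\subset$ differentially algebraic. The last class is closed under arithmetic, composition and inversion. It contains the elementary and elliptic functions, the Lambert function, and the Bessel, Marcum and hypergeometric functions with fixed indices. It does not contain the gamma function.

### B. Summary of the Main Results

Define

$$\eta_j=\frac{2\mu_j}{\lambda+\nu_j+\mu_j+\sqrt{(\lambda+\nu_j+\mu_j)^2-4\nu_j\mu_j}},\qquad p_j=\frac{1-\eta_j}{1-\rho_j\eta_j}.$$

For $n=2$, let $a,b,c\ge0$ be the cross rates on $\{1\}$, $\{2\}$ and $\{1,2\}$, and suppose that $\nu_1=a+c$ and $\nu_2=b+c$ are positive. Put $\sigma=\lambda+a+b+c+\mu_1+\mu_2$ and

$$D_1(u)=(\sigma u-\mu_1u^2-a)^2-4\mu_2u(bu+c),\qquad D_2(v)=(\sigma v-\mu_2v^2-b)^2-4\mu_1v(av+c).$$

These quartics have roots $0\le u_1<u_2<1<u_3<u_4$ and $0\le v_1<v_2<1<v_3<v_4$ (Appendix B). Let

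$$\alpha(u)=\int_{u_2}^u\frac{dx}{\sqrt{D_1(x)}},\qquad \beta(v)=\int_{v_2}^v\frac{dx}{\sqrt{D_2(x)}},\qquad \ell'=\int_{u_1}^{u_2}\frac{dx}{\sqrt{-D_1(x)}},$$

$$\ell=\alpha(u_3),\qquad \theta=\alpha\Big(\sqrt{(a+c/v_3)/\mu_1}\Big),\qquad h=\pi/\ell'.$$

**Theorem 1.** *For two servers with $\nu_1,\nu_2>0$,*

$$\Delta=\frac1\lambda+\frac1{\delta_1}+\frac1{\delta_2}-\frac{ap_2+bp_1+c+(\mu_1-\nu_1)(\mu_2-\nu_2)/\lambda}{\mu_1\mu_2}+J,\tag{2}$$

*where*

$$J=\frac h{\mu_1\mu_2}\sum_{k\ge1}\frac{[\cosh kh\alpha(1)-\cosh kh\alpha(\rho_1)]\,[\cosh kh\beta(1)-\cosh kh\beta(\rho_2)]}{\sinh kh\ell\;\sinh kh\theta}.\tag{3}$$

*The series converges geometrically.*

Suppose next that $n$ is arbitrary and that the segments are pairwise disjoint. The route then splits into consecutive *blocks* $1,\dots,B$, each of which is a segment or a single unshared server. Let $X_r$ be the gap between packets 0 and 1 after block $r$, so that $X_0=X$ and $X_B=Y$. Put

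$$\Phi_r(s,t)=\mathbb E[e^{-sX_{r-1}-tX_r}],\qquad \operatorname{Re}s>0,\quad \operatorname{Re}t>-\lambda .$$

Write $V(z)=\prod_{i<j}(z_j-z_i)$.

**Theorem 2.** *Suppose that the segments are pairwise disjoint.*

*(a) Consider a block with cross rate $\nu\ge0$ and servers relabeled $1,\dots,m$, and set $\mu_0=\lambda+\nu+s$. If $0<t<\min\{s,\delta_1,\dots,\delta_m\}$ and $\mu_0,\dots,\mu_m$ are distinct, then*

$$\Phi(s,t)=\frac{\lambda st\prod_{j=1}^m\mu_j\delta_j}{(2\pi i)^{m+1}V(\mu_0,\dots,\mu_m)}\oint\frac{V(z)\,dz_0\cdots dz_m}{\big(t+\sum_{j=0}^m(\mu_j-z_j)\big)\big(\prod_{j=0}^m z_j-\nu\prod_{j=1}^m\mu_j\big)\prod_{j=0}^m(z_j-\mu_j)(z_j-\lambda-\nu-t)}.\tag{4}$$

*The contours are $|z_j|=\mu_j+\varepsilon$ with $0<\varepsilon<t/(m+1)$. All other values of $\Phi$ follow by analytic continuation.*

*(b) Let $\gamma$ exceed the sum of all rates, and let $\Gamma$ be the circle $|w+\gamma|=\gamma+\lambda/2$. Define $\hat g_B(w)=w^{-2}$ and*

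$$\hat g_{r-1}(\lambda+s)=\frac1{2\pi i\lambda}\oint_\Gamma\hat g_r(w)\,\Phi_r(s,-w)\,dw,\qquad\operatorname{Re}s>0.\tag{5}$$

*Each $\hat g_r$ continues analytically to $|w+\gamma|>\gamma$, and*

$$\Delta=\sum_{j=1}^n\frac1{\delta_j}-\frac1\lambda-\lambda^2\hat g_0'(\lambda).\tag{6}$$

**Theorem 3.** *Fix $n$ and $\mathcal I$, and regard $\Delta$ as a function of all the rates $\lambda,\lambda_I,\mu_j$ on the stability region.*

1. *$\Delta$ is rational if and only if $\mathcal I$ is empty.*
2. *$\Delta$ is algebraic if and only if at most one server carries cross traffic.*
3. *$\Delta$ is holonomic if and only if the segments are pairwise disjoint.*
4. *If two distinct segments intersect, then $\Delta$ is differentially transcendental.*

**Remark 1.** Consider a tree of exponential FCFS servers in which Poisson sources merge toward one sink. By Burke's theorem, the traffic joining any given route consists of independent Poisson flows, and all their segments end at the sink. Part 4 therefore applies as soon as other sources join that route at two different servers.

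## III. AoI on a Multi-Source FCFS Route

Cut the route after server $j$. Let packet 0 cross the cut at time 0 and packet 1 at time $\tau$. The *train* consists of $\tau$ together with the crossing times and flow labels of the cross packets that pass the cut during $(0,\tau)$.

**Lemma 1.** *The flows crossing the cut are independent Poisson processes. In reversed time, servers $j,\dots,1$ form a stationary FCFS line with the same rates, fed by these processes and by independent Poisson flows. Given the train, the upstream system times of packets 0 and 1 are independent of their downstream system times.*

*Proof.* The first two statements are Kelly's reversal theorem [11, Sect. 3.1], applied to servers $1,\dots,j$.

A packet is never delayed by packets behind it. Hence the downstream times depend only on the crossings in $(-\infty,\tau]$ and on the downstream service times and entering flows. By reversal, the upstream times depend only on the crossings in $[0,\infty)$ and on the service times and other inputs of the reversed line. Given the train, these two collections are independent. ∎

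**Lemma 2.** *For every route,*

$$\Delta=\sum_{j=1}^n\frac1{\delta_j}+\lambda\operatorname{Cov}(X,Y).\tag{7}$$

*Proof.* The variable $T_0$ is independent of $X$, so
$$\operatorname{Cov}(X,T_1)=\operatorname{Cov}(X,T_1-T_0)=\operatorname{Cov}(X,Y)-\lambda^{-2}.$$
Substitute this and $\mathbb E[T_1]=\sum_j1/\delta_j$ into (1). ∎

The next lemma allows us to remove servers and flows from a route.

**Lemma 3.** *The function $\Delta$ is analytic in the rates. Select a nonempty set of servers and some of the cross flows that meet it. Let their rates and $\lambda$ depend rationally on a parameter $u$ near $u_0$, remaining positive and stable. Give the other flows rate $\varepsilon$ and the other servers rate $1/\varepsilon$. As $\varepsilon\to0$, $\Delta$ and all its $u$-derivatives converge to those of the route formed by the selected servers and flows.*

*Proof.* See Appendix A. ∎

## IV. Exact Expression for the Average AoI on a Two-Server Route

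### A. Reduction to a Walk in the Quarter Plane

Cut the route between the two servers. Realize service at server $j$ by a Poisson clock of rate $\mu_j$, whose rings are unused when the server is empty. Let $\Xi_j$ be geometric, with $\Pr[\Xi_j=k]=(1-\rho_j)\rho_j^k$ for $k\ge0$.

Let $Q_2(t)$, $t\ge0$, be the queue length at server 2 when only cross packets arrive after time 0. Then $Q_2(0)=1+\Xi_2$, independently of the train. Packet 1 finds $Q_2(\tau)$ packets, and this number has the law of $\Xi_2$ by stationarity. Thus

$$\int_0^\infty\lambda e^{-\lambda t}\Pr[Q_2(t)=k]\,dt=\Pr[\Xi_2=k].\tag{8}$$

By Lemma 1, server 1 gives a queue $Q_1(t)$, $t\le\tau$, that starts from $1+\Xi_1$ at time $\tau$ and runs backward. Its arrivals are the cross packets of the train and an independent Poisson process of rate $a$. It satisfies the analogue of (8).

For queue $j$, let $W_j$ be the number of arrivals minus the number of rings in $(0,\tau)$. Let $L_j$ be the number of unused rings, and put $H_j=W_j+L_j+1$. Then $H_2=Q_2(\tau)+1-Q_2(0)$ and $H_1=Q_1(0)+1-Q_1(\tau)$, and both have mean zero.

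Given the train, $Y$ has the same mean as $\tau+H_2/\mu_2$, and $X$ has the same mean as $\tau+H_1/\mu_1$. Conditional independence gives

$$\operatorname{Cov}(X,Y)=\operatorname{Cov}\big(\tau+H_1/\mu_1,\ \tau+H_2/\mu_2\big).\tag{9}$$

We compute the terms of (9) in turn.

*1) Terms that involve one queue.* The busy period of an M/M/1 queue with rates $\nu_j,\mu_j$ has Laplace transform $\eta_j$ at $\lambda$. A queue started from $1+\Xi_j$ therefore stays nonempty for an independent $\mathrm{Exp}(\lambda)$ time with probability $1-\mathbb E[\eta_j^{1+\Xi_j}]=p_j$. Equivalently, one packet added to a queue of length $\Xi_j$ raises the expected length after such a time by $p_j$.

The size-biased version of $\tau$ is $\tau+\tau'$, where $\tau'$ is an independent copy. By (8), $Q_2(\tau+\tau')$ is the length at time $\tau'$ of a queue started from $\Xi_2$ instead of $1+\Xi_2$. The same holds for queue 1, so

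$$\operatorname{Cov}(\tau,H_j)=-p_j/\lambda.\tag{10}$$

Let $N_c$ be the number of cross packets in the train. Inserting one Poisson point (the Mecke formula) and using (8) gives
$$\mathbb E[N_cH_j]=c\,\mathbb E[\tau H_j]+cp_j/\lambda=0.$$
Given the train and queue 2, the mean of $W_1$ is $N_c-(\mu_1-a)\tau$, and similarly for $W_2$. Hence

$$\operatorname{Cov}(W_1,H_2)=\frac{(\mu_1-a)p_2}\lambda,\qquad\operatorname{Cov}(H_1,W_2)=\frac{(\mu_2-b)p_1}\lambda.\tag{11}$$

Conditioning on $\tau$ also gives

$$\operatorname{Cov}(W_1,W_2)=\frac c\lambda+\frac{(\mu_1-\nu_1)(\mu_2-\nu_2)}{\lambda^2}.\tag{12}$$

*2) The covariance of the unused rings.* We have

$$\mathbb E[L_1L_2]=\mu_1\mu_2\,\mathbb E\int_0^\tau\!\!\int_0^\tau\mathbf 1\{Q_1(t)=0,\ Q_2(s)=0\}\,ds\,dt .$$

For $s<t$, the two events depend on disjoint time intervals. Integrating over the three lengths $s$, $t-s$ and $\tau-t$ shows that this region contributes $\mathbb E[L_1]\mathbb E[L_2]$.

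For $t<s$, define a walk $\xi=(\xi_1,\xi_2)$ that starts from the origin at time $t$. The coordinate $\xi_1$ counts rings minus arrivals at queue 1, and $\xi_2$ counts arrivals minus rings at queue 2. Its steps are

| Step | $(1,0)$ | $(-1,0)$ | $(0,-1)$ | $(0,1)$ | $(-1,1)$ |
|---|---|---|---|---|---|
| Rate | $\mu_1$ | $a$ | $\mu_2$ | $b$ | $c$ |

Write $(y,-x)$ for its position at time $s$. By the reflection formula for queue lengths, $Q_1(t)=Q_2(s)=0$ holds exactly when

- the path $(0,x)+\xi$ stays in $\mathbb Z_{\ge0}^2$ during $[t,s]$, and
- $Q_2(t)\le x$ and $Q_1(s)\le y$.

Let $G$ be the Green function of this walk, killed at rate $\lambda$ and on leaving $\mathbb Z_{\ge0}^2$. Integrate over $t$, $s-t$ and $\tau-s$, and use (8) for both queues. This gives

$$J:=\frac{\lambda\operatorname{Cov}(L_1,L_2)}{\mu_1\mu_2}=\sum_{x,y\ge0}(1-\rho_2^{x+1})(1-\rho_1^{y+1})\,G\big((0,x),(y,0)\big).\tag{13}$$

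Finally,
$$\operatorname{Cov}(H_1,H_2)=\operatorname{Cov}(W_1,H_2)+\operatorname{Cov}(H_1,W_2)-\operatorname{Cov}(W_1,W_2)+\operatorname{Cov}(L_1,L_2).$$
Substituting (9)–(13) into (7) proves (2), with $J$ given by (13). This part of the proof holds for all $a,b,c\ge0$.

For a single server, (7) and (10) give in the same way

$$\Delta=1/\lambda+1/\delta_1-p_1/\mu_1.\tag{14}$$

### B. The Kernel Curve

The kernel of the walk is

$$K(u,v)=\sigma-\mu_1u-\frac au-\mu_2v-\frac bv-\frac c{uv}.$$

**Lemma 4.** *Let $\nu_1,\nu_2>0$. The curve $K=0$ is parametrized by elliptic functions $u(z),v(z)$ of order two with periods $2\ell$ and $2i\ell'$. They satisfy $u'^2=D_1(u)$ and $v'^2=D_2(v)$, and the following hold.*

*(a) We have $0<\theta<\ell$, $u(-z)=u(z)$ and $v(\theta-z)=v(\theta+z)$. Also $u(\alpha(x))=x$ and $v(\theta+\ell+\beta(y))=y$.*

*(b) We have $|u(z)|<1$ for $|\operatorname{Re}z|\le\theta$, and $|v(z)|>1$ for $\operatorname{Re}z=\theta$.*

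*(c) We have $u_2<\rho_1$, $v_2<\rho_2$ and $\alpha(1)+\beta(1)<\ell+\theta$.*

*(d) If $\lambda=\varepsilon$ and $\mu_j=\nu_j+2\varepsilon$, then $\cos(\pi\theta/\ell)\to c/(2\sqrt{\nu_1\nu_2})$ as $\varepsilon\to0$.*

*Proof.* See Appendix B. ∎

For $\omega>0$, define

$$Z_\omega(x)=\sum_{k\ge1}\frac{\sinh khx}{\sinh kh\omega}=\sum_{m\ge0}\left[\frac1{e^{h((2m+1)\omega-x)}-1}-\frac1{e^{h((2m+1)\omega+x)}-1}\right].$$

The first series converges for $|\operatorname{Re}x|<\omega$, and the second continues it meromorphically to $\mathbb C$. The function $Z_\omega$ is odd and $2i\ell'$-periodic, and $Z_\omega(x+2\omega)=Z_\omega(x)-1$. Its poles are simple, lie at $\omega+2\omega\mathbb Z+2i\ell'\mathbb Z$, and have residue $-1/h$.

Consequently, if $F$ is an even elliptic function of order two with periods $2\omega$ and $2i\ell'$, then

$$-\frac d{dx}\log\frac{F(x)-F(y)}{F(x)-F(y')}=h\sum_\pm\big[Z_\omega(x+\omega\pm y)-Z_\omega(x+\omega\pm y')\big].\tag{15}$$

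Indeed, both sides are odd elliptic functions of $x$ with the same principal parts.

### C. Evaluation of the Series

Put
$$g(i,j)=\sum_{x\ge0}(1-\rho_2^{x+1})\,G((0,x),(i,j)).$$
Comparison with the unconstrained walk gives $\sum_ig(i,j)\le1/\lambda$ for every $j$. Hence $\mathcal G(u,v)=\sum_{i,j} g(i,j)u^iv^{-j}$ converges for $|u|\le1<|v|$, and $A(u)=\sum_ig(i,0)u^{i+1}$ converges for $|u|\le1$. By (13),
$$J=A(1)-A(\rho_1).$$

Summing the forward equations of the killed walk gives

$$\frac uvK(u,v)\,\mathcal G(u,v)=u\Big(\frac1{v-1}-\frac{\rho_2}{v-\rho_2}\Big)-\mu_2A(u)-\frac1v\Big(a+\frac cv\Big)\mathcal G(0,v).$$

By Lemma 4(b), we may evaluate this equation on the curve at $z=\theta\pm w$, for $w$ near the imaginary axis. The left side vanishes at both points. The two points share the same $v$, so the last term cancels when we subtract.

The two values of $u$ are the roots of a quadratic with leading coefficient $\mu_1v$ and discriminant $D_2(v)$. Hence

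$$u(\theta+w)-u(\theta-w)=-\frac{v'(\theta+w)}{\mu_1v(\theta+w)},$$

where the sign is fixed by considering small real $w>0$. Applying (15) with $F(x)=v(\theta+\ell+x)$, we obtain

$$\begin{aligned}\mu_1\mu_2\big[A(u(\theta+w))-A(u(\theta-w))\big]&=-\frac d{dw}\log\frac{v(\theta+w)-1}{v(\theta+w)-\rho_2}\\&=2h\sum_{k\ge1}\frac{\cosh kh\beta(1)-\cosh kh\beta(\rho_2)}{\sinh kh\ell}\,\sinh khw .\end{aligned}\tag{16}$$

The function $A(u(z))$ is even and $2i\ell'$-periodic, and it is holomorphic on a neighborhood of the strip $|\operatorname{Re}z|\le\theta$. It therefore has an expansion $\sum_{k\ge0}A_k\cosh khz$ there. Comparing coefficients in (16) gives

$$A_k=\frac h{\mu_1\mu_2}\cdot\frac{\cosh kh\beta(1)-\cosh kh\beta(\rho_2)}{\sinh kh\ell\,\sinh kh\theta},\qquad k\ge1 .$$

With these coefficients, the expansion converges geometrically for $|\operatorname{Re}z|<\ell+\theta-\beta(1)$. By Lemma 4(c), this strip contains $[0,\alpha(1)]$. By analyticity, and by continuity at the endpoint, the expansion equals $A(u(z))$ on that whole interval. Evaluating at $\alpha(1)$ and $\alpha(\rho_1)$ proves (3), and hence Theorem 1. ∎

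## V. Exact Expression for the Average AoI with Disjoint Cross Flows

### A. One Block

Consider a rectangular array of independent exponential weights with rates $r_j+q_k>0$, where $j=0,\dots,m$ and the $r_j$ are distinct. Let $\mathcal L$ be the largest total weight of a monotone lattice path from the first corner to the opposite one. Put $P(z)=\prod_k(z+q_k)$.

**Lemma 5.** *For $x>0$,*

$$\Pr[\mathcal L\le x]=\frac1{V(r)}\oint V(z)\prod_{j=0}^m\frac{e^{x(z_j-r_j)}P(r_j)}{(z_j-r_j)P(z_j)}\,\frac{dz_j}{2\pi i},\tag{17}$$

*where the contour of $z_j$ encloses $r_j$ and all the $-q_k$.*

*Proof.* See Appendix C. ∎

By Lemma 1, the total input to a block is Poisson with rate $\Lambda=\lambda+\nu$. Let packet 0 arrive at time 0, and number all subsequent packets, of either flow, in order. The next monitored packet has number $k$ with probability $\lambda\nu^{k-1}/\Lambda^k$, independently of all arrival and service times.

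Let $d(k,j)$ be the time at which packet $k$ leaves server $j$, with $d(k,0)$ its arrival time. Then

$$d(k,j)=\max\{d(k-1,j),\,d(k,j-1)\}+w(k,j),$$

where terms with a negative index are omitted and $w(0,0)=0$. The other weights are independent and exponential:

- $w(k,0)$ has rate $\Lambda$ for $k\ge1$;
- $w(k,j)$ has rate $\mu_j$ for $k,j\ge1$;
- $w(0,j)$ has rate $\delta_j$ for $j\ge1$.

The last item is the classical independence of a packet's system times in a tandem of M/M/1 queues [11, Sect. 2.2]. Given $k$, the input gap is $d(k,0)$ and the output gap is $d(k,m)-d(0,m)$.

Tilt the law of the weights by $e^{-sd(k,0)+td(0,m)}$. The normalizing factor is $(\Lambda/\mu_0)^k\prod_j\delta_j/(\delta_j-t)$, and the boundary rates become $\mu_0$ and $\delta_j-t$.

Now replace $w(0,0)$ by an independent $\mathrm{Exp}(s-t)$ variable, which multiplies the transform of $d(k,m)$ at $t$ by $(s-t)/s$. The resulting array is that of Lemma 5, with $r_j=\mu_j$ and $P(z)=z^k(z-\Lambda-t)$. Therefore

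$$\Phi(s,t)=\frac s{s-t}\prod_{j=1}^m\frac{\delta_j}{\delta_j-t}\ \sum_{k\ge1}\frac{\lambda\nu^{k-1}}{\mu_0^k}\int_0^\infty te^{-tx}\Pr[\mathcal L_k\le x]\,dx .$$

Insert (17). On the circles of Theorem 2, we have $\operatorname{Re}\big(t+\sum_j(\mu_j-z_j)\big)>0$ and $|\prod_j z_j|>\nu\prod_{j\ge1}\mu_j$. So the $x$-integral and the geometric series in $k$ can both be evaluated under the contour integral. The result is (4).

### B. Composition of Blocks

No cross flow passes a cut between two blocks, so the train at such a cut is just the gap. By Lemma 1, $X_0,\dots,X_B$ is a Markov chain with $\mathrm{Exp}(\lambda)$ marginals. Put $g_r(x)=\mathbb E[Y\mid X_r=x]$, and let $\hat g_r$ be its Laplace transform. In particular, $\hat g_B(w)=w^{-2}$.

Between the arrivals of packets 0 and 1, uniformize the part of the route after block $r$ at rate $\gamma$. Let $m_k$ be the expected system time, in that part, of a packet that enters after $k$ uniformized events. Let $\bar T$ be the stationary mean of that system time. Then

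$$\hat g_r(w)=\frac1{w^2}-\frac{\bar T}w+\sum_{k\ge0}\frac{m_k\gamma^k}{(w+\gamma)^{k+1}}.$$

For every $\varepsilon>0$, Appendix A gives $|m_k|\le Ce^{\varepsilon k}$, also for complex rates close enough to the given ones. Hence $\hat g_r$ is jointly analytic in $w$ and the rates for $|w+\gamma|>\gamma$. Termwise inversion gives

$$g_r(y)=\frac1{2\pi i}\oint_\Gamma e^{wy}\hat g_r(w)\,dw .$$

By the Markov property, $\lambda\hat g_{r-1}(\lambda+s)=\mathbb E[e^{-sX_{r-1}}g_r(X_r)]$. Since $\operatorname{Re}w\le\lambda/2$ on $\Gamma$, the expectation and the contour integral can be exchanged, which gives (5). Finally, $\mathbb E[XY]=-\lambda\hat g_0'(\lambda)$, and (7) gives (6). This proves Theorem 2. ∎

## VI. Classification of the Traffic Patterns

### A. Patterns with Rational, Algebraic or Holonomic AoI

*1) Disjoint segments.* Holonomic functions are closed under sums, products and affine substitutions. They are also closed under integration over a closed contour on which they are analytic.

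To see the last fact, let $F(z,x)$ be holonomic. For each $x_i$, the dimension count of Lipshitz [21] gives a nonzero operator in $\partial_z$ and $\partial_{x_i}$ that annihilates $F$ and has coefficients in $\mathbb C[x]$. Write it as $\partial_z^k(P_0+\partial_zP_1)$, with $P_0\neq0$ free of $\partial_z$. Then $(P_0+\partial_zP_1)F$ is a polynomial in $z$, so $P_0\oint F\,dz=0$.

The integrand of (4) is rational, and the contours can be held fixed under small changes of the parameters. So each $\Phi_r$ is holonomic in $s$, $t$ and the rates. Differential equations persist under analytic continuation, so (5) shows by induction that each $\hat g_r$ is holonomic. Writing $\hat g_0'(\lambda)$ as a Cauchy integral in (6) shows that $\Delta$ is holonomic.

*2) At most one shared server.* At an unshared server, the output gap is $(x-T)^++S$, where $x$ is the input gap and $T\sim\mathrm{Exp}(\delta)$ and $S\sim\mathrm{Exp}(\mu)$ are independent. Its transform is

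$$\frac\mu{\mu+t}\cdot\frac{\delta e^{-tx}-te^{-\delta x}}{\delta-t}.$$

Suppose that the $\delta_j$ are distinct; the other cases follow by continuity. By induction, the mean output gap of a run of unshared servers, given the input gap $x$, is a linear combination of $1$, $x$ and the $e^{-\delta_jx}$ with rational coefficients. By time reversal, the same holds for the mean input gap given the output gap.

If no server is shared, $\mathbb E[XY]$ is therefore rational. If one server is shared, the Markov property expresses $\mathbb E[XY]$ as a rational combination of values and derivatives of that server's $\Phi$ at $s,t\in\{0,\delta_1,\dots,\delta_n\}$.

For $m=1$, the $z_0$-integral in (4) is given by the single pole outside its contour. What remains is a one-variable contour integral of a rational function, which is algebraic. Hence $\Delta$ is algebraic.

### B. Two-Server Routes without a Closed Form

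A *family* means a set of stable two-server routes with a common pattern, whose rates are rational functions of one real parameter.

**Lemma 6.** *(a) For either pattern in which $c$ and exactly one of $a,b$ are positive, there is a family along which $\Delta$ is differentially transcendental.*

*(b) For either of the patterns $a=b=0<c$ and $c=0<a,b$, there is a family along which $\Delta$ is not algebraic.*

*Proof.* **Step 1: the base route.** The ratio $\theta/\ell$ is continuous on the connected set of stable rates with a given pattern. In case (a), Lemma 4(d) shows that it is not constant. We fix rates for which it is irrational.

In case (b), we claim that $\ell\in\theta\mathbb Z$.

If $c=0$, the map $u\mapsto a/(\mu_1u)$ preserves $K$ and fixes $v$, so it is the reflection $z\mapsto2\theta-z$. It exchanges $u_2$ and $u_3$, so $\ell=2\theta$.

If $a=b=0$, the reflections $z\mapsto-z$ and $z\mapsto2\theta-z$ exchange two different pairs among the terms $\mu_1u$, $\mu_2v$ and $c/(uv)$. Translation by $2\theta$ therefore has order three, so $\theta/\ell\in\{1/3,2/3\}$. Lemma 4(d) and continuity give $\ell=3\theta$.

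**Step 2: a family with a fixed curve.** For $(u,v)$ near $(1,1)$, replace the rates $(\lambda,\mu_1,a,\mu_2,b,c)$ by

$$\big(K(u,v),\ \mu_1u,\ a/u,\ \mu_2v,\ b/v,\ c/(uv)\big).$$

The new route is stable and has kernel $(x,y)\mapsto K(ux,vy)$. Thus $\ell$, $\ell'$ and $\theta$ are unchanged, while $\alpha(x)$ and $\beta(y)$ become $\alpha(ux)$ and $\beta(vy)$. The new loads are $u^*/u$ and $v^*/v$, where

$$u^*=\frac{\sigma-\mu_2v-b/v}{\mu_1}-u,\qquad v^*=\frac{\sigma-\mu_1u-a/u}{\mu_2}-v .$$

Define

$$S(x)=\sum_{k\ge1}\frac{\cosh khx}{\sinh kh\ell\,\sinh kh\theta}.$$

Expanding both denominators in geometric series continues $S$ meromorphically to $\mathbb C$, and

$$S(x+\ell)-S(x-\ell)=2Z_\theta(x).\tag{18}$$

Abbreviate $\alpha=\alpha(u)$, $\alpha^*=\alpha(u^*)$, $\beta=\beta(v)$ and $\beta^*=\beta(v^*)$. By Theorem 1, the average AoI of the new route is an algebraic function plus $hf/(2\mu_1\mu_2uv)$, where

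$$f=\sum_\pm\big[S(\alpha\pm\beta)-S(\alpha\pm\beta^*)-S(\alpha^*\pm\beta)+S(\alpha^*\pm\beta^*)\big].$$

Choose $(u_0,v_0)$ near $(1,1)$ with the following two properties.

- At $(u_0,v_0)$, none of $\alpha$, $2\beta$, $2\beta^*$, $\alpha\pm\beta$, $\alpha\pm\beta^*$, $\beta\pm\beta^*$ lies in $\ell\mathbb Z+\theta\mathbb Z$.
- At $v=v_0$ and $u\in\{u_2,u_3\}$, we have $D_1(u^*)\ne0$ and $D_2(v^*)\neq0$.

Each condition asks a nonconstant analytic function to avoid a countable set, so such a point exists. Fix $v=v_0$, and let $u$ near $u_0$ be the parameter of the family. It suffices to prove the two claims for $f$.

**Step 3: the branches of $f$.** Continue $f$ in the complex $u$-plane from $u_0$ to a point near $u_2$, once around $u_2$, and back along the same path. This replaces $\alpha$ by $-\alpha$. By the second property above, $\alpha^*$ and $\beta^*$ return to their initial germs. The analogous loop around $u_3$ replaces $\alpha$ by $2\ell-\alpha$.

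Combining the two loops gives, for each $k\ge0$, a branch $f_k$ of $f$ in which $\alpha$ is replaced by $\alpha+2k\ell$. By (18),

$$f_{k+1}-f_k=2R(u,2k\ell),\qquad R(u,t)=\sum_\pm\big[Z_\theta(\alpha+t+\ell\pm\beta)-Z_\theta(\alpha+t+\ell\pm\beta^*)\big].\tag{19}$$

The function $R$ is elliptic in $t$, with periods $2\theta$ and $2i\ell'$. By the first property above, every $f_k$ is holomorphic at $u_0$.

**Step 4: proof of (b).** Here $2\ell$ is a period of $R$, so $f_k=f+2kR(u,0)$. Let $\wp$ be the Weierstrass function with periods $2\theta$ and $2i\ell'$, and put $x=\alpha+\ell-\theta$. By (15),

$$R(u_0,0)=-\frac{\wp'(x)\,(\wp(\beta)-\wp(\beta^*))}{h\,(\wp(x)-\wp(\beta))(\wp(x)-\wp(\beta^*))}.$$

This is nonzero by the choice of $(u_0,v_0)$. So $f$ has infinitely many branches and is not algebraic.

**Step 5: proof of (a).** Suppose that $f$ is differentially algebraic. Then some nonzero polynomial with constant coefficients vanishes on $(f,f',\dots,f^{(d)})$. By continuation, it vanishes at all the points $y_k=(f_k^{(j)}(u_0))_{j=0}^d$.

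Let $\mathbb F$ be the field of elliptic functions of $t$ with periods $2\theta$ and $2i\ell'$. By (19),
$$y_{k+1}=y_k+\mathbf R(2k\ell),\qquad \mathbf R_j(t)=2\,\partial_u^jR(u_0,t)\in\mathbb F .$$
Since $\theta/\ell$ is irrational, the points $2k\ell$ are distinct modulo the periods.

Let $\mathcal J$ be the ideal of all $P(t;x)\in\mathbb F[x_0,\dots,x_d]$ such that $P(2k\ell;y_k)=0$ for all large $k$. It is nonzero, and it contains no nonzero element of $\mathbb F$. It is stable under the map

$$(\phi P)(t;x)=P(t+2\ell;\,x+\mathbf R(t)).$$

Fix a monomial order that refines total degree. Choose a nonzero $P\in\mathcal J$ with the smallest leading monomial and with leading coefficient 1. Then $\phi P-P\in\mathcal J$ has a smaller leading monomial, so $\phi P=P$.

The map $\phi$ commutes with each $\partial/\partial x_j$. Differentiating $P$ suitably therefore yields a $\phi$-invariant polynomial $\sum_jc_jx_j+e$ of degree exactly one. Invariance makes each $c_j$ periodic with period $2\ell$, hence constant, and gives

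$$\sum_jc_j\mathbf R_j(t)=e(t)-e(t+2\ell).\tag{20}$$

Let $j$ be the largest index with $c_j\ne0$. Since $\alpha'(u_0)\ne0$, the left side of (20) has a pole of order $j+1$ at $t_0=\theta-\ell-\alpha-\beta$. Its other possible poles are $t_0+2\beta$ and $t_0+\beta\pm\beta^*$. None of these lies on the orbit $t_0+2\ell\mathbb Z$ modulo the periods, so the left side has exactly one pole on that orbit.

The orbit is infinite, and $e$ has finitely many poles on it. If $e$ has none, then the right side of (20) has none. Otherwise, the first and last poles of $e$ produce two distinct poles of the right side. Both cases are impossible. ∎

### C. Proof of Theorem 3

Section VI-A proves the "if" statements in parts 1–3.

*Part 4.* Let $I\ne I'$ intersect. Select one server in $I\cap I'$ and one server that lies in exactly one of $I$ and $I'$. On these two servers, the two flows form a pattern of Lemma 6(a). Embed the family of that lemma into the full route as in Lemma 3, and write $\Delta(u,\varepsilon)$ for the result.

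Suppose that $\Delta$ is differentially algebraic. Substituting the rates as functions of $(u,\varepsilon)$ is a ring homomorphism, so it cannot increase transcendence degree. By the chain rule, finitely many $u$-derivatives of $\Delta(u,\varepsilon)$ then satisfy a nonzero polynomial relation with constant coefficients. By Lemma 3, the relation survives the limit $\varepsilon\to0$. This contradicts Lemma 6(a), and proves part 4 and the rest of part 3.

*Part 2.* Suppose that two servers carry cross traffic. By part 4, we may assume that the segments are disjoint. These two servers then display a pattern of Lemma 6(b).

An analytic algebraic function on the stability region is semialgebraic, and compositions and limits of semialgebraic functions are semialgebraic [22, Ch. 2 and 8]. If $\Delta$ were algebraic, Lemma 3 would make the average AoI algebraic along the family of Lemma 6(b). This is a contradiction.

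*Part 1.* It remains to consider exactly one shared server $j$. If $\Delta$ were rational, letting the other service rates tend to infinity one at a time would make (14) rational. But $p_j$ is a nonconstant Möbius transform of $\eta_j$ with rational coefficients. The function $\eta_j$ is not rational, because $(\lambda+\nu_j+\mu_j)^2-4\nu_j\mu_j$ is not a square. ∎

## VII. Validation

We record three consistency checks, none of which is used in the proofs.

*One server.* Formula (14) agrees with the exponential case of [5, Corollary 1], and hence with the quantity computed in [3], [4].

*Two servers without cross traffic.* The walk has only two steps, and
$$\sum_{x,y}u^yv^x\,G((0,x),(y,0))=\frac1{\sigma-\mu_1u-\mu_2v}.$$
Equations (2) and (13) then give

$$\Delta=\frac1\lambda+\frac1{\delta_1}+\frac1{\delta_2}-\frac{\rho_1}{\mu_1}-\frac{\rho_2}{\mu_2}+\frac{\rho_1\rho_2}{\mu_1+\mu_2-\lambda},$$

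which is the formula of [7] as restated in [8, Theorem 2].

*Two shared servers.* Take $\mu_1=\mu_2=1$, $\lambda=a=b=1/4$ and $c=0$. Then $\ell\approx2.662$, $\ell'\approx1.367$, $\theta=\alpha(\rho_1)=\beta(\rho_2)=\ell/2$, and $\alpha(1)=\beta(1)\approx1.854$. Series (3) gives $J\approx1.7335$.

In this example the coordinates of the walk are independent, so (13) also equals

$$\int_0^\infty e^{-t/4}\left(\frac34-\frac1{2\pi}\int_0^\pi\frac{1+\cos\varphi}{5-4\cos\varphi}\,e^{-t(5/4-\cos\varphi)}\,d\varphi\right)^2dt .$$

Quadrature again gives $1.7335$. Thus $\Delta\approx7.29$, whereas treating $X$ and $T_1$ as independent would give $8$.

## VIII. Conclusions

We determined the nature of the average AoI of a Poisson source on every line of exponential FCFS servers with Poisson cross flows on segments. We also computed it exactly for two shared servers and for disjoint segments. The dependence identified in [3] introduces a square root at one shared server and makes the AoI transcendental at two. Once two distinct segments overlap, the AoI is differentially transcendental, although the mean delay remains rational.

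The negative results concern $\Delta$ as a function of all the rates. They do not exclude simpler expressions at special rates, or convergent series such as (3). We have not obtained a comparable series for overlapping flows on three or more servers.

## Appendix: Proofs of Lemmas 3, 4 and 5

### A. Proof of Lemma 3

Drive the route by independent Poisson clocks, one for each flow and one for each server. Fix a set $\mathcal E$ of clocks that includes all the flow clocks. Define the *size* of a time interval as its length plus the number of rings in it of clocks in $\mathcal E$.

Suppose that a packet enters when $M$ packets are present. At each server, it finds at most $M$ packets plus the number that have arrived since it entered. Given the past, the size of its stay there is dominated by a sum of i.i.d. variables with a finite exponential moment, one for each packet it finds and one for itself. Conditioning on the servers from last to first shows that for every $\varepsilon'>0$ there are $\kappa,C>0$ with

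$$\mathbb E\big[\exp(\kappa\cdot\text{size of its whole passage})\big]\le Ce^{\varepsilon'M}.\tag{21}$$

Apart from $\varepsilon'$, the constants depend only on $n$, an upper bound on the rates in $\mathcal E$, and a lower bound on the service rates.

Packet 0 finds a state $\chi$ with the product-form law $\pi$ [11, Sect. 3.1]. Here $\pi(\chi)$ is $\prod_j(1-\rho_j)$ times, for each packet present, the rate of its flow divided by the rate of its server. The number $|\chi|$ of packets has a finite exponential moment, and so does the size of $[0,X]$. By (21), so does
$$\Theta=|\chi|+\text{size of }[0,X+T_1].$$

Now change the rates $r_e$, $e\in\mathcal E$, to $r'_e$. The likelihood ratio up to the delivery of packet 1 is

$$\frac{\pi'(\chi)}{\pi(\chi)}\prod_{e\in\mathcal E}(r'_e/r_e)^{N_e}\,e^{-(r'_e-r_e)(X+T_1)},$$

where $N_e$ counts the rings of clock $e$. For any $\kappa'>0$, its modulus is at most $Ce^{\kappa'\Theta}$ when the complex rates $r'$ are close enough to $r$. Taking $\mathcal E$ to contain all clocks, we see from (1) that $\Delta$ extends holomorphically near $r$.

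The same argument, with Hölder's inequality, shows that $\Phi_r$ is analytic. In Section V-B, the $k$ uniformized events add at most $k$ packets and contribute at most $e^{\kappa'k}$ to the likelihood ratio. So (21) also gives the stated bound on $m_k$.

For the limit, let $\mathcal E$ consist of the flows and the selected servers. All the bounds are then uniform in $\varepsilon$, and the rates that vary with $u$ stay away from zero. Hence $\Delta(u,\varepsilon)$ is uniformly bounded on a fixed complex neighborhood of $u_0$.

For real $u$, couple the full route with the reduced route. With probability tending to one, the following hold until packet 1 is delivered:

- the unselected servers are empty initially;
- no packet of an unselected flow is present;
- every packet crosses each run of unselected servers before the next ring of a clock in $\mathcal E$.

On this event, the two values of $T_1$ differ only by a time that tends to zero in probability. Uniform integrability gives convergence of $\Delta$, and Vitali's theorem gives convergence of its derivatives. ∎

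### B. Proof of Lemma 4

If $a>0$, then $D_1$ is positive at $0$, at $1$ and at $+\infty$. It is negative at the two roots of $\mu_1u^2-\sigma u+a$, which lie in $(0,1)$ and $(1,\infty)$. If $a=0$, then $c>0$, and the same argument applies with $D_1(0)=0>D_1'(0)$. This locates four simple roots, and $D_2$ is treated symmetrically.

As a quadratic in $v$, the polynomial $uvK$ has discriminant $D_1(u)$. As a quadratic in $u$, it has discriminant $D_2(v)$. So the curve has genus one, and

$$dz=\frac{du}{\partial_v(uvK)}=-\frac{dv}{\partial_u(uvK)}$$

is its holomorphic differential. Inverting the integral with $u(0)=u_2$ gives the classical parametrization [12], [13]. The periods are $2\ell$ and $2i\ell'$, the function $u$ is even, and it maps $[0,\ell]$ increasingly onto $[u_2,u_3]$.

*(a)* The real $z$-axis traverses the boundary of $\Omega=\{u,v>0:K(u,v)>0\}$. This set is bounded and strictly convex in logarithmic coordinates, and it contains $(1,1)$. Its projections on the axes are $(u_2,u_3)$ and $(v_2,v_3)$.

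Choose the sign of $z$ so that the maximum of $v$ is reached between $z=0$ and $z=\ell$. At that point $u^2=(a+c/v_3)/\mu_1$, so it is $z=\theta$. The function $v$ has order two, so it is symmetric about this critical point and reaches its minimum at $\theta+\ell$. This proves (a).

*(b)* On $\operatorname{Re}z=\theta$, the function $v$ is real and lies in $[v_3,v_4]$. There $D_2(v)\le0$, so the two roots in $u$ are complex conjugates and
$$|u|^2=(a+c/v)/\mu_1<1.$$

Reduce $z$ so that $|\operatorname{Re}z|\le\ell$. Then $|\operatorname{Re}z|$ is a continuous function of $u$ on the Riemann sphere. On the connected set $\{|u|\ge1\}\cup\{\infty\}$ it never equals $\theta$, and at $u_3$ it equals $\ell$. So it exceeds $\theta$ on that whole set, which proves (b).

*(c)* We have $K(\rho_1,1)=\lambda/\rho_1>0$ and $K(1,\rho_2)=\lambda/\rho_2>0$, so both points lie in $\Omega$. Every point of $\Omega$ is strictly smaller, in both coordinates, than some boundary point with $z\in[\theta,\ell]$. On that arc,
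$$\alpha(u(z))+\beta(v(z))=z+(\ell+\theta-z)=\ell+\theta.$$
Applying this to $(1,1)$ proves (c).

*(d)* In the coordinates $(x,y)=\varepsilon^{-1/2}(\log u,\log v)$, the real parametrization is, up to direction, the Hamiltonian flow of $K/\varepsilon$. This function converges smoothly on compact sets to $1-\nu_1x^2-\nu_2y^2-cxy$.

For the limiting linear flow, $x$ is proportional to $-\cos(\pi z/\ell)$. At the maximum of $y$, the ratio $x/\max x$ equals $-c/(2\sqrt{\nu_1\nu_2})$. Continuous dependence of solutions on the vector field proves (d). ∎

### C. Proof of Lemma 5

For a square array with distinct parameters, $\mathcal L$ is distributed as the largest of $m+1$ positive points with joint density proportional to $\det[e^{-r_jx_i}]\det[e^{-q_kx_i}]$ [19]. By Andréief's identity,

$$\Pr[\mathcal L\le x]=\det\left[\frac{1-e^{-(r_j+q_k)x}}{r_j+q_k}\right]\Big/\det\left[\frac1{r_j+q_k}\right].\tag{22}$$

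The right side of (17) equals

$$\det\left[\frac1{2\pi i}\oint\frac{z^k\,e^{x(z-r_j)}P(r_j)}{(z-r_j)P(z)}\,dz\right]_{j,k=0}^m\Big/\det\big[r_j^k\big]_{j,k=0}^m .$$

For a square array, replace the polynomial basis $z^k$ by $P(z)/(z+q_k)$ in both determinants. Taking residues gives (22). Coinciding $q_k$ are covered by continuity.

Letting the last $q_k$ tend to infinity deletes one column of the array, and it deletes the corresponding factor of $P$ in (17). Letting $r_m$ tend to infinity deletes one row. In that limit, the last row of the numerator is $(r_m^k)_k$ up to exponentially small terms, so the ratio tends to the same expression with $m-1$ in place of $m$. Every rectangular array arises from a square one by such deletions. ∎
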